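\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\TN}{TN}

\title{\bf Differentially Private Covariate Balancing Designs\\ for Arbitrary Bounded Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

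\begin{abstract}
Covariate balance makes treatment groups comparable, but a balanced assignment is computed from confidential covariates and carries information about them. Rich notions of balance are especially hard to protect. They call for a partition or basis adapted to the sample, and even a median of arbitrary real numbers cannot be released under differential privacy. In this article, we show that the adapted structure can be used without being released. For any class of functions bounded by one, on any covariate space, we construct an $(\epsilon,\delta)$-differentially private assignment of $n$ units, where $0<\epsilon\le1$ and $0<\delta\le1/2$. Up to a factor of order $\log^{7/2}(n/\delta)$, each function has root mean squared imbalance at most $\max\{1,H\}/\epsilon$. Here $H$ is the hereditary discrepancy over subsets of at most $\lceil n\epsilon^2\rceil$ observed units. A determinant version of this bound is minimax optimal up to the same factor for normalized classes with a common zero, provided $n^{-1/2}\le\epsilon\le1/2$ and $\delta\le\epsilon^2/4$. In particular, a private assignment can balance all threshold counts of arbitrary real covariates to within $\mathrm{polylog}(n/\delta)/\epsilon$. For bounded outcomes, the design also gives an unbiased private estimator of the average treatment effect whose error adapts to the best approximation of the outcomes from the class.
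\end{abstract}

\section{Introduction}

Causal comparisons are more precise when the treatment groups have similar covariates. Experiments obtain this similarity through blocking, pairing, or rerandomization, and observational studies obtain it through weighting. Each of these procedures lets one person's record influence how other people are treated or weighted. In an experiment the result is often visible, since participants know who received an offer or a therapy. Adding noise to the final estimate does not protect the information already contained in the assignment.

\citet{OA2024} brought covariate balance and differential privacy (DP) together for observational studies. They privatize a balancing propensity score and bound the imbalance that remains. Their basis must be fixed without looking at the confidential records, and they identify private feature selection and richer bases as open directions. This suggests a general question. Given any collection of covariate functions, how well can it be balanced under privacy? We answer this question, up to logarithmic factors, for treatment assignment under approximate DP.

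The restriction to a fixed basis is a serious one. Suppose each unit has one real covariate and we wish to balance the number of units below every threshold. Independent assignment leaves an imbalance of order $\sqrt n$, whereas sorting the units and alternating treatments leaves an imbalance of one. The improvement comes from using the order of the sample. A natural private substitute would release approximate quantiles and then balance within the resulting strata. No such procedure works for all real databases, because a private algorithm cannot even reliably return a point between the sample minimum and maximum \citep{BNSV2015}. More generally, private learning is impossible for every class of infinite Littlestone dimension \citep{ALMM2019}, including thresholds, boxes, and halfspaces. We show that these obstacles do not apply to balance.

We make three contributions. First, for every class of functions bounded by one, we construct an $(\epsilon,\delta)$-DP design whose balance adapts to the observed sample. Let $m=\lceil n\epsilon^2\rceil$, and let $V_m$ be the supremum of $|\det A|^{1/k}$ over $k\times k$ submatrices $A$ of the table of function values, with $k\le m$. This quantity is at most twice the hereditary discrepancy over subsets of at most $m$ units. For $0<\epsilon\le1$ and $0<\delta\le1/2$, Theorem~\ref{thm:balance} bounds the root mean squared imbalance of every function by
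\[
 C\,\frac{\max\{1,V_m\}}{\epsilon}\,\log^{7/2}(n/\delta),
\]
where $C$ is universal. The size of the covariate space does not appear. The main step is Proposition~\ref{prop:stable}, which represents the class by a precision matrix that is adapted to the sample and changes very little when one record changes.

Second, we prove that this rate cannot be improved beyond the logarithmic factor. Suppose the functions share a zero, $n^{-1/2}\le\epsilon\le1/2$, and $\delta\le\epsilon^2/4$. Then every private design has worst-case imbalance at least $V_m/(35\epsilon)$, with $V_m$ now maximized over databases (Theorem~\ref{thm:minimax}). Relative to independent randomization, the best private balance with $n$ units is thus the best nonprivate balance with about $n\epsilon^2$ units, for classes of fixed Vapnik--Chervonenkis (VC) dimension and up to logarithms. For halfspaces in a fixed dimension $d\ge2$, the resulting rate is $n^{1/2-1/(2d)}\epsilon^{-1/d}$.

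Finally, we apply the design to causal estimation. For bounded outcomes, it gives an unbiased private estimator with a finite-sample oracle inequality over the span of the class. It also converts privately fitted bounded weights into an unweighted subsample that reproduces their weighted covariate sums.

Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:method} presents the design and its guarantees, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in the supplement.

\subsection{Current Literature}

Work on private causal inference has concentrated on estimation. Besides \citet{OA2024}, methods for observational data include those of \citet{GR2025} and \citet{LEBJ2025}. \citet{LC2026} bound the stability of several balancing weights for use in private treatment rule estimation. For experiments, \citet{JMP2023} use cluster structure to reduce the variance caused by privatizing outcomes. Our object of study is the assignment itself.

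Without privacy, \citet{MR2012} study rerandomization, and \citet{HSSZ2024} connect experimental design to discrepancy theory through the Gram--Schmidt walk of \citet{BDGL2019}. \citet{GSZ2026} obtain subgaussian balance from an explicit Ising distribution. For a general matrix, \citet{Bansal2010} approaches the hereditary discrepancy by a random walk whose steps come from a semidefinite program. Our design follows that outline, with steps that slow near the boundary as in \citet{ABGNSS2020}. The determinant bound is due to \citet{LSV1986}, and its near tightness to \citet{Matousek2013}, \citet{MNT2020}, and \citet{JR2022}. The proof of Lemma~\ref{lem:scale} adapts the duality and singular value argument of \citet{MNT2020}.

The closest results linking discrepancy and privacy concern the release of linear queries \citep{MN2012,NTZ2013}. Those mechanisms work with a public matrix indexed by the entire domain, and their error depends on that domain. By \citet{BNSV2015}, some such dependence is unavoidable for query release. We know of no published private design with a guarantee in terms of the hereditary discrepancy of the sample.

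We also use three ideas from private estimation. \citet{KMV2022} stabilize a convex program with a strongly convex potential. \citet{AKTVZ2023} observe that Gaussian samples are private when their covariance is stable in relative Frobenius norm. Our lower bound is a correlation argument of the fingerprinting type \citep{BUV2014}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and Causal Estimands}

There are $n$ units. Unit $i$ has covariates $X_i$ in a set $\X$ and potential outcomes $Y_i(0),Y_i(1)\in[0,1]$. These quantities are fixed, so all probabilities refer to the randomness of the mechanism. A design maps the database $D=(X_1,\ldots,X_n)$ to a random assignment $Z\in\{0,1\}^n$, after which $Y_i=Y_i(Z_i)$ is observed. We write $S_i=2Z_i-1$. The estimand is
\[
 \tau=\frac1n\sum_{i=1}^n\{Y_i(1)-Y_i(0)\}.
\]

\begin{assumption}[Public inputs]
\label{asmp:public}
The sample size $n$, a nonempty class $\F$ of functions $\X\to[-1,1]$, an assignment probability $p:\X\to[0,1]$, and the privacy parameters $0<\epsilon\le1$ and $0<\delta\le1/2$ are public.
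\end{assumption}

The main case is $p\equiv1/2$. Both $\X$ and $\F$ may be infinite. Throughout,
\begin{equation}
\label{eq:constants}
 m=\lceil n\epsilon^2\rceil,\qquad L=\lceil\log(2n/\delta)\rceil,\qquad T=400L,\qquad \kappa=(\epsilon/T)^2.
\end{equation}
The letters $c$ and $C$ denote positive universal constants. The entrywise product is written $\circ$, the Frobenius norm $\|\cdot\|_F$, and the semidefinite order $\preceq$.

\subsection{Covariate Balance and Discrepancy}

For $f\in\F$, let $a_f=(f(X_1),\ldots,f(X_n))^\top$. The imbalance of $f$ is
\[
 \B(f)=2\sum_{i=1}^n\{Z_i-p(X_i)\}f(X_i).
\]
When $p\equiv1/2$, this equals $a_f^\top S$, the treated sum minus the control sum. Two classical quantities describe how hard the class is to balance. For $1\le k\le n$, define
\begin{align*}
 H_k(D)&=\max_{I\subseteq[n],\,|I|\le k}\ \min_{s\in\{-1,1\}^I}\ \sup_{f\in\F}\Big|\sum_{i\in I}s_if(X_i)\Big|,\\
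 V_k(D)&=\max_{1\le r\le k}\ \sup_{f_1,\ldots,f_r\in\F}\ \max_{i_1<\cdots<i_r}\big|\det\{f_j(X_{i_l})\}_{j,l\le r}\big|^{1/r}.
\end{align*}
These are the hereditary discrepancy and the determinant bound, each restricted to at most $k$ units. Their suprema over $D\in\X^n$ are $H_k(\F)$ and $V_k(\F)$. We use two known comparisons.

\begin{lemma}[\citealp{LSV1986,JR2022}]
\label{lem:known}
For every database, $V_k(D)\le2H_k(D)$. If $\F$ has at most $N$ distinct restrictions to each set of at most $k$ units, then $H_k(D)\le C\sqrt{\log(2N)\log(2k)}\,V_k(D)$.
\end{lemma}

\subsection{Differential Privacy}

A trusted curator holds the database. Two databases are adjacent if they differ in the record of one unit.

\begin{definition}[$(\epsilon,\delta)$-differential privacy]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr\{\mathcal M(D)\in E\}\le e^\epsilon\Pr\{\mathcal M(D')\in E\}+\delta$ for all adjacent $D,D'$ and all measurable $E$.
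\end{definition}

Post-processing preserves this property, and both parameters add under adaptive composition \citep{DR2014}. We also use the R\'enyi divergence $\mathrm D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\int(dP/dQ)^\alpha\,dQ$ of order $\alpha>1$.

\begin{proposition}[R\'enyi composition, \citealp{Mironov2017}]
\label{prop:renyi}
Suppose a mechanism makes $T$ successive releases. Suppose that, for all adjacent databases and every history, the two conditional laws of the next release have divergence $\mathrm D_\alpha$ at most $r$. Then, for each $0<\delta'<1$, the joint release is $(Tr+\log(1/\delta')/(\alpha-1),\delta')$-DP.
\end{proposition}

\section{Methodologies}
\label{sec:method}

\subsection{Overview of the Private Balancing Design}

The design moves a vector of fractional assignments toward a corner of $[-1,1]^n$ in $T$ random steps. Each step is a truncated Gaussian vector with precision matrix $\Omega$, multiplied entrywise by step sizes $t$. The step adds little imbalance if $(a_f\circ t)^\top\Omega^{-1}(a_f\circ t)$ is small for every $f$. It reveals little about a unit if changing that unit changes $\Omega$ only slightly in relative Frobenius norm.

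The difficulty is to meet both requirements. A semidefinite program gives a matrix with the first property. However, the program must accommodate every unit, and one unusual unit can alter the solution for all the others. We therefore let the program decline part of each unit's step at a quadratic price. The declined part is passed to a second copy of the program, and so on. Each copy at least halves the norm of what remains. Moreover, any change in the matrix chosen by one copy is paid for by a decrease in the perturbation passed to the next. The changes form a telescoping sum, so instability does not grow with the number of copies. The matrices themselves are never released.

\subsection{Private Design}

\subsubsection{Private Choice of the Balance Scale}

We first measure the difficulty of the observed sample by
\begin{equation}
\label{eq:scale}
 \lambda(D)=\min\Big\{\sup_{f\in\F}a_f^\top(I+G)^{-1}a_f:\ G\succeq0,\ \max_iG_{ii}\le\kappa/4\Big\}.
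\end{equation}
The minimum exists because the objective is lower semicontinuous on a compact set.

\begin{lemma}[Sensitivity and size of the scale]
\label{lem:scale}
Under Assumption~\ref{asmp:public}, $|\lambda(D)-\lambda(D')|\le1$ for adjacent databases, and $\lambda(D)\le CL^4V_m(D)^2/\epsilon^2$.
\end{lemma}

The proof is in Appendix~\ref{app:scale}. We use a truncated Laplace variable \citep{GDGK2020} to release an upper bound. With $b=3L/\epsilon$, let $\zeta$ have density proportional to $\exp(-\epsilon|\zeta-b|/2)$ on $(0,2b)$, and set
\begin{equation}
\label{eq:private-scale}
 \hat\lambda=\lceil\lambda(D)+\zeta\rceil,\qquad\text{so that}\qquad \max\{1,\lambda(D)\}\le\hat\lambda\le\lambda(D)+7L/\epsilon.
\end{equation}

\subsubsection{Stable Precision Matrices}

Fix $\lambda\ge1$. For $r\in\R^n$, consider the following program over $w\in\R^n$ and symmetric matrices $M$:
\begin{equation}
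\label{eq:program}
\begin{aligned}
 \text{minimize}\quad&\tr(M-I)-\log\det M+\kappa\|r-w\|_2^2\\
 \text{subject to}\quad&M\succeq I,\qquad (a_f\circ w)^\top M^{-1}(a_f\circ w)\le\lambda\quad(f\in\F).
\end{aligned}
\end{equation}
The feasible set is closed and convex and contains $(0,I)$. The objective is strictly convex and coercive, so the solution is unique. Given $t\in[-1,1]^n$, start from $r_0=t$. For $\ell=1,\ldots,L$, let $(w_\ell,M_\ell)$ solve \eqref{eq:program} with input $r_{\ell-1}$, and put $r_\ell=r_{\ell-1}-w_\ell$. Define
\[
 \Omega(D,t,\lambda)=\frac1L\sum_{\ell=1}^LM_\ell.
\]
We compare positive definite matrices through
\[
 J(A,B)=\|A^{-1/2}(A-B)B^{-1/2}\|_F^2=\tr\{(B^{-1}-A^{-1})(A-B)\}.
\]

\begin{proposition}[Stable representation of a function class]
\label{prop:stable}
Under Assumption~\ref{asmp:public}, the following hold for every database $D$, every $\lambda\ge1$, and all $t,t'\in[-1,1]^n$. Write $\Omega=\Omega(D,t,\lambda)$.

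\textup{(i) Stability.} $\Omega\succeq I$ and $J\{\Omega,\Omega(D,t',\lambda)\}\le\kappa\|t-t'\|_2^2$.

\textup{(ii) Inactive units.} If $t_i=0$, then $\Omega_{ii}=1$ and $\Omega$ does not depend on $X_i$.

\textup{(iii) Balance.} If $\lambda\ge\lambda(D)$, then $(a_f\circ t)^\top\Omega^{-1}(a_f\circ t)\le4L^2\lambda$ for every $f\in\F$.
\end{proposition}

The proof is in Appendix~\ref{app:stable}. Parts (i) and (ii) together control the replacement of a record: set its step size to zero, replace it, and restore the step size. Neither part requires $\lambda$ to be suitable for the database.

\subsubsection{Private Assignment}

For $\Omega\succ0$, let $\TN(\Omega)$ be the distribution with density proportional to $\exp(-\xi^\top\Omega\xi/2)$ on $[-4,4]^n$. Algorithm~\ref{alg:design} gives the design. Its fractional assignments stay in $[-1,1]$, because $(1-q^2)/2\le1-|q|$ for $|q|\le1$.

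\begin{algorithm}[ht]
\caption{Private covariate balancing design}
\label{alg:design}
\begin{algorithmic}[1]
\REQUIRE Public $n,\F,p,\epsilon,\delta$; confidential database $D$.
\STATE Draw $\hat\lambda$ from \eqref{eq:private-scale}, and set $q_i^{(0)}=2p(X_i)-1$ for all $i$.
\FOR{$j=1,\ldots,T$}
\STATE Set $t_i^{(j)}=1-(q_i^{(j-1)})^2$ for all $i$.
\STATE Draw $\xi^{(j)}\sim\TN\{\Omega(D,t^{(j)},\hat\lambda)\}$, and set $q^{(j)}=q^{(j-1)}+\tfrac18\,t^{(j)}\circ\xi^{(j)}$.
\ENDFOR
\STATE Draw independent uniform $U_1,\ldots,U_n$ on $(0,1)$, and set $Z_i=1\{U_i<(1+q_i^{(T)})/2\}$.
\end{algorithmic}
\end{algorithm}

We call $(\hat\lambda,\xi^{(1)},\ldots,\xi^{(T)},U)$ the transcript. Each $Z_i$ is determined by the transcript and $p(X_i)$.

\begin{proposition}[Privacy on every database]
\label{prop:privacy}
Under Assumption~\ref{asmp:public}, the transcript is $(\epsilon,\delta)$-DP. If $p$ is constant, the joint release of the transcript and the entire assignment $Z$ is $(\epsilon,\delta)$-DP.
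\end{proposition}

The proof is in Appendix~\ref{app:privacy}.

\subsection{Theoretical Guarantees for the Private Design}

\subsubsection{Balance on the Observed Database}

The main theorem bounds imbalance in terms of the observed units alone.

\begin{theorem}[Finite-sample balance]
\label{thm:balance}
There is a universal constant $C_0$ with the following property. Under Assumption~\ref{asmp:public}, for any database $D$, let
\[
 \sigma_D=C_0L^{7/2}\,\frac{\max\{1,V_m(D)\}}{\epsilon}\ \le\ C_0L^{7/2}\,\frac{\max\{1,2H_m(D)\}}{\epsilon}.
\]
Then Algorithm~\ref{alg:design} satisfies the following bounds.

\textup{(i) Marginals and robustness.} With $p_i=p(X_i)$, we have $\Pr(Z_i=1)=p_i$ and $\Cov(Z)\preceq1.01\diag\{p_i(1-p_i)\}$.

\textup{(ii) Balance of each function.} $\E\,\B(f)^2\le\sigma_D^2$ for every $f\in\F$.

\textup{(iii) Simultaneous balance.} If a nonempty subclass $\F_0\subseteq\F$ has at most $N$ distinct restrictions to the sample, then, for $0<\gamma<1$,
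\[
 \E\sup_{f\in\F_0}\B(f)^2\le\sigma_D^2\log(2N),\qquad
 \Pr\Big\{\sup_{f\in\F_0}|\B(f)|>\sigma_D\sqrt{\log(2N/\gamma)}\Big\}\le\gamma+\delta.
\]
\end{theorem}

The proof is in Appendix~\ref{app:balance}. The analyst does not need to know $V_m(D)$. By part (i), balancing $\F$ increases the variance of any linear statistic by at most one percent over independent assignment. This includes statistics of unobserved variables.

\subsubsection{Minimax Imbalance}

For the rest of this subsection, $p\equiv1/2$. Define
\[
 R^*(\F)=\inf_{\mathcal M}\sup_{D}\sup_{f\in\F}\{\E\,\B(f)^2\}^{1/2},\qquad
 R^*_\infty(\F)=\inf_{\mathcal M}\sup_{D}\Big\{\E\sup_{f\in\F}\B(f)^2\Big\}^{1/2}.
\]
The infima range over all $(\epsilon,\delta)$-DP designs, with no restriction on their marginal assignment probabilities.

\begin{assumption}[Conditions for the lower bound]
\label{asmp:lower}
Some $x_0\in\X$ has $f(x_0)=0$ for every $f\in\F$. In addition, $n^{-1/2}\le\epsilon\le1/2$ and $\delta\le\epsilon^2/4$.
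\end{assumption}

The point $x_0$ may represent a missing record. Some condition of this kind is needed, since a constant function can be balanced without looking at the data.

\begin{theorem}[Upper and lower bounds]
\label{thm:minimax}
Suppose Assumptions~\ref{asmp:public} and \ref{asmp:lower} hold, and $\F$ is normalized so that $\sup_{f,x}|f(x)|=1$. Then
\[
 \frac{V_m(\F)}{35\,\epsilon}\ \le\ R^*(\F)\ \le\ C_0L^{7/2}\,\frac{V_m(\F)}{\epsilon}.
\]
\end{theorem}

\begin{corollary}[VC classes]
\label{cor:vc}
Suppose Assumptions~\ref{asmp:public} and \ref{asmp:lower} hold, and $\F$ is a class of indicators with VC dimension $1\le v<\infty$. Then
\[
 \frac{c}{\sqrt v\,L}\,\frac{H_m(\F)}{\epsilon}\ \le\ R^*_\infty(\F)\ \le\ C\sqrt v\,L^4\,\frac{H_m(\F)}{\epsilon}.
\]
\end{corollary}

The proofs are in Appendix~\ref{app:lower}. Neither upper bound uses Assumption~\ref{asmp:lower}. Since $H_m(\F)/\epsilon$ is of order $\sqrt n\,\{H_m(\F)/\sqrt m\}$, the gain over the $\sqrt n$ scale of independent assignment is that of a nonprivate study with $m$ units, up to the displayed factors.

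Three examples illustrate the result. For thresholds on $\R$, alternating signs give $H_m(\F)=1$, so
\[
 \Big\{\E\sup_{x\in\R}\Big|\sum_{i:X_i\le x}S_i\Big|^2\Big\}^{1/2}\le CL^4/\epsilon
\]
on every real database. In contrast, for small constant $\epsilon$ and $\delta$ a small multiple of $n^{-2}$, the empirical distribution function cannot be privately released to a small constant accuracy on every real database \citep{BNSV2015}. The two arms can therefore be made to share a distribution that cannot itself be reported.

For lower orthants in $\R^d$, the bound $H_m(\F)=O_d\{\log^{d-1/2}(2m)\}$ of \citet{Nikolov2017} gives imbalance $O_d(L^{d+7/2}/\epsilon)$. This controls the entire joint distribution of the covariates.

For halfspaces in a fixed dimension $d\ge2$, $H_m(\F)$ has order $m^{1/2-1/(2d)}$ \citep{Alexander1990,Matousek1995}. In the parameter range of Assumption~\ref{asmp:lower}, it follows that
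\[
 R^*_\infty(\F)=n^{1/2-1/(2d)}\,\epsilon^{-1/d}
\]
up to powers of $L$ and constants depending on $d$. Appendix~\ref{app:lower} supplies the subclass with a common zero that the lower bound requires.

\subsection{Private Treatment Effect Estimation}

Run Algorithm~\ref{alg:design} with $p\equiv1/2$ and observe the outcomes. Given an additional budget $\epsilon_1>0$, release
\[
 \tilde\tau=\frac2n\sum_{i=1}^nS_i(Y_i-1/2)+\nu,
\]
where $\nu$ is independent Laplace noise with scale $2/(n\epsilon_1)$. Let $\mu_i=\{Y_i(1)+Y_i(0)-1\}/2$. For $g$ in the linear span of $\F$, let $\|g\|_\F$ be the infimum of $\sum_j|c_j|$ over finite representations $g=\sum_jc_jf_j$ with $f_j\in\F$.

\begin{corollary}[Oracle inequality]
\label{cor:ate}
Under Assumption~\ref{asmp:public}, releasing $(Z,\tilde\tau)$ is $(\epsilon+\epsilon_1,\delta)$-DP for the records $(X_i,Y_i(0),Y_i(1))$. Moreover, $\E\tilde\tau=\tau$ and
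\[
 \E(\tilde\tau-\tau)^2\le\frac4{n^2}\inf_{g\in\operatorname{span}\F}
 \bigg[\Big(1.01\sum_{i=1}^n\{\mu_i-g(X_i)\}^2\Big)^{1/2}+\sigma_D\|g\|_\F\bigg]^2+\frac8{n^2\epsilon_1^2}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:applications}. Under independent assignment, the first term would equal $4n^{-2}\sum_i\mu_i^2$. Our design removes from the leading term any component $g$ with $\sigma_D\|g\|_\F=o(\sqrt n)$. It does so without fitting $g$, so the gain is available for classes that cannot be learned privately.

\subsection{Extension to Weighted Observational Samples}

Now suppose each record contains an observed treatment $A_i\in\{0,1\}$. Suppose an $(\epsilon_0,\delta_0)$-DP first stage has released a weight function $\omega:\X\times\{0,1\}\to[0,1]$. The weights of \citet{OA2024}, divided by their public upper bound, are one example. Run Algorithm~\ref{alg:design} on the pairs $(X_i,A_i)$, with $p=\omega$ and the functions $(x,a)\mapsto1\{a=k\}f(x)$ for $k\in\{0,1\}$ and $f\in\F$. Here $Z_i$ indicates inclusion in a subsample, which the curator keeps confidential.

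\begin{corollary}[From private weights to a subsample]
\label{cor:observational}
Under Assumption~\ref{asmp:public}, for $k\in\{0,1\}$ and $f\in\F$,
\[
 \E\bigg[\Big(\sum_{i:A_i=k}\{Z_i-\omega(X_i,A_i)\}f(X_i)\Big)^2\ \bigg|\ \omega\bigg]\le\sigma_D^2/4,
\]
where $\sigma_D$ is computed from $\F$ and the covariates. Replace each excluded record by a blank symbol, and apply any $(\epsilon_1,\delta_1)$-DP analysis for databases that may contain blanks. The joint release of $\omega$, the transcript, and this analysis is $(\epsilon_0+\epsilon+\epsilon_1,\delta_0+\delta+\delta_1)$-DP.
\end{corollary}

The proof is in Appendix~\ref{app:applications}. The subsample inherits the balance of the weights, up to the stated error. It does not correct imbalance that the weights leave behind.

\section{Concluding Remarks}
\label{sec:conclusion}

We have constructed a private design for every bounded function class, with imbalance controlled by the hereditary discrepancy of the sample at size $\lceil n\epsilon^2\rceil$. Under Assumption~\ref{asmp:lower}, its worst-case rate for normalized classes is optimal up to logarithmic factors. The design adapts to the confidential covariates through matrices that are stable but never published. For this reason, impossibility results for private learning and query release do not limit it.

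Several questions remain. The construction requires $\delta>0$, and we do not know whether the same general rate holds under pure DP. The constants and logarithmic factors are large, so the results describe attainable rates and do not yet give a competitive procedure for moderate samples. For a class with finitely many listed restrictions, the algorithm consists of convex programs and log-concave sampling. We assume that these are carried out exactly, and we have not analyzed finite precision or running time. Finally, our observational result starts from given weights. It would be useful to know whether a sample-adapted representation can also help to construct them.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary material\end{center}

\section{Proof of the stable representation}
\label{app:stable}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Write $\Psi(M)=\tr(M-I)-\log\det M$. This function is nonnegative and has gradient $I-M^{-1}$.

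\paragraph{One program.}
Let $(w,M)$ and $(w',M')$ solve \eqref{eq:program} with inputs $r$ and $r'$, and put $u=r-w$ and $u'=r'-w'$. The feasible set does not depend on the input. First-order optimality therefore gives
\begin{align*}
 \tr\{(I-M^{-1})(M'-M)\}-2\kappa\,u^\top(w'-w)&\ge0,\\
 \tr\{(I-M'^{-1})(M-M')\}-2\kappa\,u'^\top(w-w')&\ge0.
\end{align*}
Adding these yields $J(M,M')\le2\kappa(u-u')^\top(w-w')$. Since $r-r'=(u-u')+(w-w')$, this is equivalent to
\begin{equation}
\label{eq:one-step}
 J(M,M')+\kappa\|u-u'\|_2^2+\kappa\|w-w'\|_2^2\le\kappa\|r-r'\|_2^2.
\end{equation}

Let $E$ be the diagonal matrix that changes the sign of coordinate $i$. The map $(w,M)\mapsto(Ew,EME)$ preserves both the feasible set and $\Psi$. Hence the solution for input $Er$ is $(Ew,EME)$. Taking $r'=Er$ in \eqref{eq:one-step} gives
\begin{equation}
\label{eq:coordinate}
 J(M,EME)+4\kappa u_i^2+4\kappa w_i^2\le4\kappa r_i^2.
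\end{equation}
In particular, $|u_i|\le|r_i|$. Every residual $r_\ell$ in the construction thus lies in $[-1,1]^n$.

\paragraph{Part (i).}
Each $M_\ell\succeq I$, so $\Omega\succeq I$. Use primes for the sequence started at $t'$. Summing \eqref{eq:one-step} over the $L$ programs gives
\[
 \sum_{\ell=1}^LJ(M_\ell,M'_\ell)\le\kappa\sum_{\ell=1}^L\big(\|r_{\ell-1}-r'_{\ell-1}\|_2^2-\|r_\ell-r'_\ell\|_2^2\big)\le\kappa\|t-t'\|_2^2.
\]
Define the $n\times nL$ matrix
\[
 O=(L\Omega)^{-1/2}\big[M_1^{1/2},\ldots,M_L^{1/2}\big],
\]
and define $O'$ in the same way. Then $OO^\top=O'O'^\top=I$. Let $\Delta$ be block diagonal with blocks $M_\ell^{-1/2}(M_\ell-M'_\ell)M_\ell'^{-1/2}$. Multiplying out shows that
\[
 \Omega^{-1/2}(\Omega-\Omega')\Omega'^{-1/2}=O\Delta O'^\top.
\]
Consequently, $J(\Omega,\Omega')\le\|\Delta\|_F^2=\sum_\ell J(M_\ell,M'_\ell)\le\kappa\|t-t'\|_2^2$.

\paragraph{Part (ii).}
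Suppose the $i$th coordinate of the input is zero. By \eqref{eq:coordinate}, $w_i=u_i=0$ and $M=EME$, so $M_{ij}=0$ for $j\ne i$. Replacing $M_{ii}$ by one preserves feasibility and strictly decreases $\Psi$ unless $M_{ii}=1$. Hence $M_{ii}=1$.

The solution is also the unique minimizer over feasible pairs with $w_i=0$. For such pairs, the constraints do not involve $X_i$, so the solution does not depend on $X_i$. Since $u_i=0$, the same argument applies to the next program. Part (ii) follows by induction.

\paragraph{Part (iii).}
Let $G$ attain \eqref{eq:scale}. Since $\lambda\ge\lambda(D)$, we have $a_fa_f^\top\preceq\lambda(I+G)$ for all $f$. For an input $r\in[-1,1]^n$, put
\[
 M^*=I+\diag(r)\,G\,\diag(r)\succeq\diag(r)(I+G)\diag(r).
\]
Then $(a_f\circ r)(a_f\circ r)^\top\preceq\lambda M^*$, so $(r,M^*)$ is feasible. Its objective value is
\[
 \Psi(M^*)\le\tr(M^*-I)\le\kappa\|r\|_2^2/4.
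\]
Because $\Psi\ge0$, the optimal residual has norm at most $\|r\|_2/2$. It follows that $\|r_L\|_2\le2^{-L}\sqrt n\le1$.

Put $b_\ell=a_f\circ w_\ell$, so that $a_f\circ t=\sum_\ell b_\ell+a_f\circ r_L$. The vector $(L\Omega)^{-1/2}\sum_\ell b_\ell$ is the image under $O$ of the stacked vectors $M_\ell^{-1/2}b_\ell$. Each of these has squared norm at most $\lambda$. Using also $\Omega\succeq I$ and $|f|\le1$, we obtain
\[
 \|\Omega^{-1/2}(a_f\circ t)\|_2\le\sqrt L\sqrt{L\lambda}+1\le2L\sqrt\lambda.\qedhere
\]
\end{proof}

\section{Proof of the bounds on the balance scale}
\label{app:scale}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $D,D'$ differ in unit $i$, and let $G$ be optimal for $D$. Setting row and column $i$ of $G$ to zero gives another admissible matrix $G^\circ$. Recall that $a^\top M^{-1}a=\sup_u(2a^\top u-u^\top Mu)$. Restricting the supremum to $u_i=0$ shows that deleting coordinate $i$ from both $a$ and $M$ cannot increase this form. Thus, writing $a'_f$ for the values on $D'$,
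\[
 a_f'^\top(I+G^\circ)^{-1}a'_f\le a_f^\top(I+G)^{-1}a_f+f(X'_i)^2\le\lambda(D)+1.
\]
Exchanging $D$ and $D'$ completes the sensitivity bound.

For the second claim, write $V=V_m(D)$ and $\beta=\kappa/4$. The case $V=0$ is trivial, so assume $V>0$. We prove that
\begin{equation}
\label{eq:lambda-zero}
 \lambda(D)\le\lambda_0:=2e^2V^2L^2/\beta+4e^3V^2Ln/m.
\end{equation}
This suffices by \eqref{eq:constants}. For each $f$, the admissible matrices with $a_f^\top(I+G)^{-1}a_f\le\lambda_0$ form a closed subset of a compact set. By the finite intersection property, we may assume that $\F$ is finite. Let $A$ be the matrix with rows $a_f^\top$.

\paragraph{Large minors.}
Let $d_k$ be the largest value of $|\det A'|^{1/k}$ over $k\times k$ submatrices $A'$ of $A$, with $d_k=0$ if there are none. For $k\le m$, we have $d_k\le V$. For $k>m$, divide the columns of $A'$ as evenly as possible into $\lceil k/m\rceil$ blocks $A'_j$. Their sizes $k_j$ lie between $m/2$ and $m$. Fischer's inequality and the Cauchy--Binet formula give
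\[
 (\det A')^2\le\prod_j\det(A_j'^\top A'_j)\le\prod_j\binom k{k_j}V^{2k_j}\le(2ek/m)^kV^{2k}.
\]
Hence $d_k^2\le2ekV^2/m$ for $k>m$.

\paragraph{Weighted singular values.}
Let $\pi$ and $\rho$ be probability vectors on the rows and columns, respectively. Put $P=\diag(\rho)+I/n$, which has trace two. Let $B=\diag(\pi)^{1/2}AP^{1/2}$ have singular values $s_1\ge\cdots\ge s_n\ge0$ and orthonormal right singular vectors $v_1,\ldots,v_n$.

The sum of the squared $k\times k$ minors of $B$ is the $k$th elementary symmetric polynomial in $s_1^2,\ldots,s_n^2$, which is at least $s_k^{2k}$. Also, the $k$th elementary symmetric polynomial in nonnegative numbers with sum $x$ is at most $x^k/k!$. Applying this to $\pi$ and to the diagonal of $P$ gives
\[
 s_k^{2k}\le d_k^{2k}\,\frac1{k!}\,\frac{2^k}{k!},\qquad\text{and so}\qquad s_k\le\sqrt2\,e\,d_k/k.
\]
Since $\sum_{k\le n}1/k\le1+\log n\le L$,
\begin{equation}
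\label{eq:singular}
 \bar s:=\sum_{k\le m}s_k\le\sqrt2\,eVL,\qquad \sum_{k>m}s_k^2\le4e^3V^2L/m.
\end{equation}

\paragraph{Duality.}
Define the convex function $\varphi_\pi(G)=\sum_f\pi_f\,a_f^\top(I+G)^{-1}a_f$. Let
\[
 K=\frac\beta{\bar s}\sum_{k\le m}s_kv_kv_k^\top,\qquad G=P^{-1/2}KP^{-1/2},
\]
with $K=0$ if $\bar s=0$. Then $\tr(PG)\le\beta$, which implies both $\sum_i\rho_iG_{ii}\le\beta$ and $\tr G\le n\beta$. Since $P\succeq I/n$, the bounds \eqref{eq:singular} give
\[
 \varphi_\pi(G)=\tr\{B(P+K)^{-1}B^\top\}\le\tr\{B(I/n+K)^{-1}B^\top\}\le\frac{\bar s^2}\beta+n\sum_{k>m}s_k^2\le\lambda_0.
\]

Fix $\pi$. We have shown that, for every $\rho$, the compact convex set
\[
 \{G\succeq0:\ \tr G\le n\beta,\ \varphi_\pi(G)\le\lambda_0\}
\]
contains a matrix with $\sum_i\rho_iG_{ii}\le\beta$. By the minimax theorem, it contains a matrix with $\max_iG_{ii}\le\beta$. Thus, for every $\pi$, the minimum of $\varphi_\pi$ over the admissible matrices in \eqref{eq:scale} is at most $\lambda_0$. A second application of the minimax theorem gives
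\[
 \lambda(D)=\min_G\max_\pi\varphi_\pi(G)=\max_\pi\min_G\varphi_\pi(G)\le\lambda_0,
\]
which is \eqref{eq:lambda-zero}.
\end{proof}

\section{Proofs of privacy and balance}

\subsection{Supporting Bounds}

We use the variance inequality of \citet{BL1976} in the following standard form. Let $\Omega\succ0$ and $u\in\R^n$, and let $\xi$ have density proportional to $\exp(-\xi^\top\Omega\xi/2+u^\top\xi)$ on a cube. Then every smooth $h$ satisfies
\begin{equation}
\label{eq:BL}
 \Var h(\xi)\le\E\{\nabla h(\xi)^\top\Omega^{-1}\nabla h(\xi)\}.
\end{equation}
Taking $h$ linear shows that every exponential tilt of $\TN(\Omega)$ has covariance at most $\Omega^{-1}$. These covariances are the Hessians of the log moment generating function of $\TN(\Omega)$. By symmetry, $\xi\sim\TN(\Omega)$ has mean zero. Therefore
\begin{equation}
\label{eq:subgaussian}
 \E\xi=0,\qquad \E\xi\xi^\top\preceq\Omega^{-1},\qquad \E\exp(u^\top\xi)\le\exp(u^\top\Omega^{-1}u/2).
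\end{equation}

Next, let $t\in[-1,1]^n$, and let $t^\circ$ be $t$ with coordinate $i$ set to zero. Write $\Omega=\Omega(D,t,\lambda)$ and $\Omega_\circ=\Omega(D,t^\circ,\lambda)$. If $\theta_1,\ldots,\theta_n$ are the eigenvalues of $\Omega_\circ^{-1/2}\Omega\Omega_\circ^{-1/2}$, Proposition~\ref{prop:stable}(i) gives
\[
 \sum_k(\theta_k-1)^2/\theta_k=J(\Omega,\Omega_\circ)\le\kappa.
\]
As $\kappa\le1/2$, each $\theta_k$ is at most two. Together with Proposition~\ref{prop:stable}(ii), this yields
\begin{equation}
\label{eq:relative}
 \|\Omega_\circ^{-1/2}(\Omega-\Omega_\circ)\Omega_\circ^{-1/2}\|_F\le\sqrt{2\kappa},\qquad 1\le\Omega_{ii}\le1+\sqrt{2\kappa}\le1.0036.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:privacy}}
\label{app:privacy}

\begin{proof}
Let $D,D'$ differ in unit $i$.

\paragraph{The scale.}
By Lemma~\ref{lem:scale}, the densities of $\lambda(D)+\zeta$ and $\lambda(D')+\zeta$ are shifts of each other by at most one. Their ratio on the common support is at most $e^{\epsilon/2}$. The normalizing integral of $\zeta$ is at least $2\int_0^1e^{-x/2}dx>1$. Each density therefore puts mass at most $e^{-\epsilon(b-1)/2}\le e^{-L}\le\delta/2$ outside the support of the other. Hence $\hat\lambda$ is $(\epsilon/2,\delta/2)$-DP.

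\paragraph{One step.}
Fix a positive integer $\hat\lambda$ and any values of the earlier steps. The next step-size vectors under $D$ and $D'$ agree outside coordinate $i$. Let $\Omega$ and $\Omega'$ be the two precision matrices. By Proposition~\ref{prop:stable}(ii), setting the $i$th step size to zero gives the same matrix $\Omega_\circ$ for both databases. Both $\Omega$ and $\Omega'$ satisfy \eqref{eq:relative} with this matrix.

Put $\alpha=1+4L/\epsilon\le5L/\epsilon$, $\Delta=\Omega-\Omega'$, and $\Omega_s=\Omega'+s\Delta$. For $0\le s\le\alpha$,
\[
 \|\Omega_\circ^{-1/2}(\Omega_s-\Omega_\circ)\Omega_\circ^{-1/2}\|_F\le(s+|1-s|)\sqrt{2\kappa}\le2\alpha\sqrt{2\kappa}\le1/2,
\]
so $\Omega_s\succeq\Omega_\circ/2$. Define
\[
 \Lambda(s)=\log\int_{[-4,4]^n}\exp(-\xi^\top\Omega_s\xi/2)\,d\xi.
\]
With $\xi\sim\TN(\Omega_s)$, equations \eqref{eq:BL}--\eqref{eq:relative} give
\begin{align*}
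 \Lambda''(s)=\Var(\xi^\top\Delta\xi/2)
 &\le\E(\xi^\top\Delta\Omega_s^{-1}\Delta\xi)
 \le\tr(\Delta\Omega_s^{-1}\Delta\Omega_s^{-1})\\
 &\le4\|\Omega_\circ^{-1/2}\Delta\Omega_\circ^{-1/2}\|_F^2\le32\kappa.
\end{align*}
By the mean value theorem for second divided differences,
\[
 \mathrm D_\alpha\{\TN(\Omega)\,\|\,\TN(\Omega')\}
 =\frac{\Lambda(\alpha)-\alpha\Lambda(1)+(\alpha-1)\Lambda(0)}{\alpha-1}
 \le\frac\alpha2\sup_{0\le s\le\alpha}\Lambda''(s)\le16\alpha\kappa.
\]

\paragraph{Composition.}
The precision matrix is continuous in the earlier steps by Proposition~\ref{prop:stable}(i), so the conditional laws are measurable. We have $16\alpha\kappa T\le\epsilon/5$ and $\log(2/\delta)/(\alpha-1)\le\epsilon/4$. Proposition~\ref{prop:renyi} shows that the $T$ steps are $(\epsilon/2,\delta/2)$-DP for every fixed $\hat\lambda$. The uniform variables do not depend on the data. Composition with the scale proves the first claim. If $p$ is constant, $Z$ is a function of the transcript alone, which proves the second.
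\end{proof}

\subsection{Proof of Theorem~\ref{thm:balance}}
\label{app:balance}

\begin{proof}
By \eqref{eq:subgaussian}, the sequence $q^{(0)},\ldots,q^{(T)},S$ is a martingale. This gives $\Pr(Z_i=1)=p_i$. Note also that $\B(f)=a_f^\top(S-q^{(0)})$.

\paragraph{Every coordinate moves.}
Consider one step $\xi\sim\TN(\Omega)$. Given the other coordinates, $|\xi_i|$ has density proportional to $\exp(-\Omega_{ii}x^2/2)\cosh(hx)$ on $[0,4]$, for some real $h$. The factor $\cosh(hx)$ is nondecreasing in $x$, so the second moment is smallest when $h=0$. For a standard normal variable $g$, the function $x\mapsto\E(g^2\mid|g|\le x)$ is increasing and exceeds $0.9989$ at $x=4$. By \eqref{eq:relative},
\begin{equation}
\label{eq:moves}
 \E\xi_i^2\ge\Omega_{ii}^{-1}\,\E\big(g^2\ \big|\ |g|\le4\Omega_{ii}^{1/2}\big)\ge0.9989/1.0036\ge0.995.
\end{equation}

\paragraph{Covariance.}
Let
\[
 e_i=\frac1{64}\sum_{j=1}^T\E(t_i^{(j)})^2+\E\{1-(q_i^{(T)})^2\}.
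\]
Martingale increments are orthogonal, each step has conditional covariance at most $I$, and the final roundings are conditionally independent. Hence $\Cov(S)\preceq\diag(e_i)$. By \eqref{eq:moves}, the same decomposition gives $\Var(S_i)\ge0.995\,e_i$. Thus $\Cov(S)\preceq1.01\diag\{\Var(S_i)\}$, which completes part (i).

\paragraph{Final rounding.}
Write one coordinate update as $q'=q+(1-q^2)u/2$, where $u=\xi_i/4\in[-1,1]$. Then
\[
 1-q'^2=(1-q^2)\{(1-qu/2)^2-u^2/4\}.
\]
Use $\sqrt{x^2-y^2}\le x-y^2/(2x)$ with $x=1-qu/2\in[1/2,3/2]$ and $y=u/2$. This gives
\[
 \sqrt{1-q'^2}\le\sqrt{1-q^2}\,(1-qu/2-u^2/12).
\]
By \eqref{eq:moves}, the last factor has conditional expectation at most $1-0.995/192\le1-1/200$. After $T=400L$ steps,
\[
 \E\{1-(q_i^{(T)})^2\}\le\E\sqrt{1-(q_i^{(T)})^2}\le e^{-2L}\le\delta^2/(4n^2).
\]
Let $W=\|S-q^{(T)}\|_1$. Given the walk, $|S_i-q_i^{(T)}|$ has mean $1-(q_i^{(T)})^2$, so $\E W\le\delta^2/(4n)$. Since $W\le2n$,
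\begin{equation}
\label{eq:rounding}
 \E W^2\le1,\qquad\Pr(W>1)\le\delta.
\end{equation}

\paragraph{Imbalance of the walk.}
Let $\B_0(f)=a_f^\top(q^{(T)}-q^{(0)})$, so that $|\B(f)-\B_0(f)|\le W$ for all $f$. Put $\bar\lambda=\lambda(D)+7L/\epsilon$. By \eqref{eq:private-scale}, Proposition~\ref{prop:stable}(iii) applies at every step, with $\hat\lambda\le\bar\lambda$. Applying \eqref{eq:subgaussian} successively to the $T$ steps gives, for every real $x$,
\[
 \E\exp\{x\B_0(f)\}\le\exp(x^2\varsigma^2/2),\qquad \varsigma^2=\frac{4TL^2\bar\lambda}{64}=25L^3\bar\lambda.
\]
Lemma~\ref{lem:scale} shows that $\varsigma^2\le CL^7\max\{1,V_m(D)\}^2/\epsilon^2$. We can therefore choose a universal $C_0$ such that $\sigma_D\ge2\varsigma+2$.

The subgaussian bound implies $\E\exp\{\B_0(f)^2/(4\varsigma^2)\}\le\sqrt2$. For $N$ distinct vectors $a_f$, Jensen's inequality and a union bound give, respectively,
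\[
 \E\max_f\B_0(f)^2\le4\varsigma^2\log(2N),\qquad
 \Pr\Big\{\max_f|\B_0(f)|>\varsigma\sqrt{2\log(2N/\gamma)}\Big\}\le\gamma.
\]
Combining these with \eqref{eq:rounding} and $2\sqrt{\log2}>1$ proves part (iii). The case $N=1$ gives part (ii). The comparison of $\sigma_D$ with $H_m(D)$ follows from Lemma~\ref{lem:known}.
\end{proof}

\section{Proofs of the minimax bounds}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The normalization gives $V_m(\F)\ge V_1(\F)=1$. The upper bound thus follows from Proposition~\ref{prop:privacy} and Theorem~\ref{thm:balance}.

For the lower bound, fix an $(\epsilon,\delta)$-DP design. Take any $k\le m$, points $x_1,\ldots,x_k$, and functions $f_1,\ldots,f_k\in\F$, and let $A=\{f_l(x_j)\}_{l,j}$. Choose disjoint groups of units $I_1,\ldots,I_k$, each of size $n_0=\lfloor n/k\rfloor$. Since $k\le m\le2n\epsilon^2$, we have $n_0\ge n/(2k)\ge1/(4\epsilon^2)$.

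Let $\eta_1,\ldots,\eta_n$ be independent uniform signs. For $i\in I_j$, set $X_i=x_j$ if $\eta_i=1$ and $X_i=x_0$ otherwise. All remaining units have covariate $x_0$. In this proof, expectations include $\eta$, and $\|W\|=(\E W^2)^{1/2}$ for a real random variable $W$.

\paragraph{A consequence of privacy.}
We claim that every function $W$ of $(S,\eta_{-i})$ satisfies
\begin{equation}
\label{eq:correlation}
 |\E(\eta_iW)|\le\epsilon\|W\|.
\end{equation}
Fix $\eta_{-i}$, and let $P_+$ and $P_-$ be the mass functions of $S$ given $\eta_i=1$ and $\eta_i=-1$. Then $r=\E(\eta_i\mid S,\eta_{-i})$ equals $(P_+-P_-)/(P_++P_-)$ evaluated at $S$. We have the identity
\[
 P_+-P_--\tanh(\epsilon/2)(P_++P_-)=\frac2{1+e^\epsilon}(P_+-e^\epsilon P_-).
\]
Privacy bounds the sum of the positive parts of $P_+-e^\epsilon P_-$ by $\delta$. The same statements hold with $P_+$ and $P_-$ exchanged. Since $\tanh(\epsilon/2)\le\epsilon/2$, it follows that $\E(|r|-\epsilon/2)_+\le\delta$. As $|r|\le1$, we obtain $\|r\|\le\epsilon/2+\sqrt\delta\le\epsilon$. Cauchy--Schwarz now proves \eqref{eq:correlation}.

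\paragraph{The group imbalances are spread out.}
Define
\[
 Q_j=\sum_{i\in I_j}S_i\frac{1+\eta_i}2,\qquad K_j=\sum_{i\in I_j}\eta_iS_i.
\]
Then $\B(f_l)=(AQ)_l$. Applying \eqref{eq:correlation} to $S_i(K_j-\eta_iS_i)$ for each $i\in I_j$ gives
\[
 \|K_j\|^2\le n_0+n_0\epsilon(\|K_j\|+1).
\]
Hence $\|K_j\|\le n_0\epsilon+\sqrt{2n_0}\le4n_0\epsilon$.

Fix $u\in\R^k$ and let $W=u^\top Q$. For $i\in I_j$, the variable $W_i=W-u_jS_i(1+\eta_i)/2$ is a function of $(S,\eta_{-i})$, and $\|W_i\|\le\|W\|+|u_j|/\sqrt2$. Moreover,
\[
 \E(WK_j)=n_0u_j/2+\sum_{i\in I_j}\E(\eta_iS_iW_i).
\]
Bound the left side by $\|W\|\|K_j\|$ and the sum by \eqref{eq:correlation}. After division by $n_0$,
\[
 |u_j|/2\le5\epsilon\|W\|+\epsilon|u_j|/\sqrt2.
\]
Since $1/2-\epsilon/\sqrt2\ge1/7$, we conclude that $|u_j|\le35\epsilon\|u^\top Q\|$ for all $u$ and $j$.

\paragraph{Determinants.}
The last inequality shows that $\Sigma=\E QQ^\top$ is positive definite and that
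\[
 (\Sigma^{-1})_{jj}=\sup_{u\ne0}\frac{u_j^2}{u^\top\Sigma u}\le(35\epsilon)^2.
\]
Hadamard's inequality for $\Sigma^{-1}$ gives $\det\Sigma\ge(35\epsilon)^{-2k}$. By the inequality of arithmetic and geometric means,
\[
 \max_l\E\,\B(f_l)^2\ge\frac1k\tr(A\Sigma A^\top)\ge\det(A\Sigma A^\top)^{1/k}\ge\frac{|\det A|^{2/k}}{(35\epsilon)^2}.
\]
The worst database has mean squared imbalance at least as large as this average over $\eta$. Taking the supremum over $k$ and $A$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
Since $v\ge1$, the class is normalized and $H_m(\F)\ge1$. By the Sauer--Shelah lemma, it has at most $(k+1)^v$ restrictions to $k$ points. Theorem~\ref{thm:balance}(iii), with $\log(2N)\le CvL$, gives the upper bound. Lemma~\ref{lem:known} gives $H_m(\F)\le C\sqrt v\,L\,V_m(\F)$. The lower bound then follows from $R^*_\infty(\F)\ge R^*(\F)$ and Theorem~\ref{thm:minimax}.
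\end{proof}

\paragraph{The halfspace example.}
Let $\F$ contain all halfspaces, and let $\F_0$ contain those that exclude the origin. On a finite point set, a small perturbation makes the boundary of any halfspace nonvertical without changing its restriction. Each restriction is therefore that of an upper halfspace or the complement of one. Choose finitely many upper halfspaces that account for all restrictions, including one that contains every point. Translate them upward, together with the points, until all of them exclude the origin. The signed sum over a complement is the difference of two signed sums over these halfspaces. Hence $H_m(\F_0)\ge H_m(\F)/2$. Corollary~\ref{cor:vc} applies to $\F_0$, and $R^*_\infty(\F)\ge R^*_\infty(\F_0)$ gives the stated lower bound.

\section{Proofs for the causal applications}
\label{app:applications}

\begin{proof}[Proof of Corollary~\ref{cor:ate}]
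For a fixed assignment, replacing one record changes $2n^{-1}\sum_iS_i(Y_i-1/2)$ by at most $2/n$. Privacy follows from the Laplace mechanism, Proposition~\ref{prop:privacy}, and adaptive composition.

The identity $S_i(Y_i-1/2)=\{Y_i(1)-Y_i(0)\}/2+S_i\mu_i$ gives
\[
 \tilde\tau-\tau=\frac2nS^\top\mu+\nu.
\]
Both terms have mean zero, they are independent, and $\E\nu^2=8/(n\epsilon_1)^2$. For $g=\sum_jc_jf_j$, write
\[
 S^\top\mu=\sum_iS_i\{\mu_i-g(X_i)\}+\sum_jc_j\B(f_j).
\]
Theorem~\ref{thm:balance}(i) bounds the second moment of the first sum by $1.01\sum_i\{\mu_i-g(X_i)\}^2$. Part (ii) bounds the root mean square of the second sum by $\sigma_D\sum_j|c_j|$. Apply Minkowski's inequality, and take the infimum over representations and over $g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:observational}]
After its rows and columns are sorted by arm, a square submatrix for the enlarged class is block diagonal. Its determinant vanishes unless both blocks are square. In that case it is, up to sign, a product of at most two minors for $\F$. The determinant bound of the enlarged class is therefore at most $V_m(D)$, and Theorem~\ref{thm:balance}(ii) gives the moment bound.

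For every fixed $\omega$, the transcript is $(\epsilon,\delta)$-DP by Proposition~\ref{prop:privacy}. Given $\omega$ and the transcript, each inclusion indicator depends only on that unit's record. Adjacent databases thus produce blanked databases that differ in at most one entry. Adaptive composition of the three releases proves the privacy claim.
\end{proof}

\end{document}
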